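\documentclass[11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\N}{\mathbb{N}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bb}[1]{\boldsymbol{#1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Cov}{\mathrm{Cov}}

\begin{document}

\begin{frontmatter}

\title{An elementary proof of a product inequality for completely monotone functions of traces of Wishart matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Genest and Ouimet showed that two products of completely monotone functions, evaluated at the traces of disjoint diagonal blocks of a Wishart matrix, are nonnegatively correlated whenever the expectations exist. A short, self-contained proof of their theorem is given here for all admissible degrees of freedom and all positive semidefinite scale matrices. Neither the Laplace transform order nor Bernstein's representation theorem is used. Their place is taken by one binomial identity for the shift operator. The same identity yields the companion inequality for Bernstein functions in dimension two.
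\end{abstract}

\begin{keyword}
Bernstein function \sep binomial theorem \sep complete monotonicity \sep Gaussian product inequality \sep trace \sep Wishart distribution
\MSC[2020]{Primary: 60E15; Secondary: 26A48, 62H10}
\end{keyword}

\end{frontmatter}

\section{Introduction}\label{sec:1}

Consider a centered Gaussian vector $(Z_1,\ldots,Z_d)$ with positive variances, and divide its components into two groups at an index $d_1\in\{1,\ldots,d-1\}$. A version of the Gaussian product inequality (GPI) adapted to this division reads
\begin{equation}\label{eq:1}
\EE\left(\prod_{i=1}^d |Z_i|^{2\beta_i}\right)\ge
\EE\left(\prod_{i=1}^{d_1} |Z_i|^{2\beta_i}\right)
\EE\left(\prod_{i=d_1+1}^d |Z_i|^{2\beta_i}\right).
\end{equation}
With positive exponents, it can fail as soon as $d=3$; see Edelmann et al.~\cite{ERR}. With $\beta_1,\ldots,\beta_d\in(-1/2,0]$, it was proved by Wei~\cite{Wei}, who also treated multivariate gamma vectors. Edelmann et al.~\cite{ERR} later derived Wei's result from the Gaussian correlation inequality of Royen~\cite{Royen}.

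The main result of Genest and Ouimet~\cite[Theorem~1]{GO} is the more general inequality
\begin{equation}\label{eq:2}
\EE\left\{\prod_{i=1}^d \phi_i(X_i)\right\}\ge
\EE\left\{\prod_{i=1}^{d_1} \phi_i(X_i)\right\}
\EE\left\{\prod_{i=d_1+1}^d \phi_i(X_i)\right\},
\end{equation}
where $X_1,\ldots,X_d$ are the traces of the diagonal blocks of a Wishart matrix and $\phi_1,\ldots,\phi_d$ are completely monotone. These authors introduce a second vector in which the two groups are independent, compare it with the first in the multivariate Laplace transform order by quoting Fischer's inequality, and invoke Theorem~7.D.6 of Shaked and Shanthikumar~\cite{SS}. Behind this last step lies Bernstein's theorem, according to which every completely monotone function is the Laplace transform of a positive measure on $[0,\infty)$; see \cite[Theorem~1.4]{SSV}. The matrix-variate extension due to Genest et al.~\cite[Theorem~3.3]{GOR} follows the same plan and takes the integral representation as its definition of complete monotonicity.

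The purpose of this note is to remove Bernstein's theorem, which is the one ingredient of that proof that is not elementary. Exponential functions remain the starting point, but the passage to general $\phi_i$ is made by raising both sides of the identity
\[
S+u(\Id-S)=(1-u)S+u\,\Id
\]
to a large power, where $S$ is a small shift and $u\in(0,1]$. The left-hand side produces a finite sum of exponentials with nonnegative coefficients, and the right-hand side shows that this sum converges to the desired function.

Notation is fixed in Section~\ref{sec:2}, and inequality~\eqref{eq:2} is proved in Section~\ref{sec:3}. In Section~\ref{sec:4}, the same identity is applied to the bivariate inequality of~\cite{GO} for Bernstein functions. The sources of the argument and its relation to other work are discussed in Section~\ref{sec:5}.

\section{The trace-Wishart distribution}\label{sec:2}

Throughout, $\N=\{1,2,\ldots\}$, the determinant is denoted by $|\cdot|$, and $\mathrm{I}_p$ is the $p\times p$ identity matrix. The following terminology comes from~\cite{GO}; the distribution was studied earlier by Jensen~\cite{Jensen}.

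\begin{definition}[Trace-Wishart distribution]
Fix $p_1,\ldots,p_d\in\N$ with sum $p$, a real $\alpha$ with $2\alpha\in\N\cup(p-1,\infty)$, and a symmetric positive semidefinite $p\times p$ matrix $\Sigma$. For a random vector $\bb{X}$ in $[0,\infty)^d$, one writes $\bb{X}\sim\mathrm{TW}_{p_1,\ldots,p_d}(\alpha,\Sigma)$ when, for every $\bb{t}\in[0,\infty)^d$,
\begin{equation}\label{eq:3}
\EE\big(e^{-\bb{t}^{\top}\bb{X}}\big)=|\mathrm{I}_p+T\Sigma|^{-\alpha}
=|\mathrm{I}_p+T^{1/2}\Sigma T^{1/2}|^{-\alpha},
\qquad T=\mathrm{diag}(t_1\mathrm{I}_{p_1},\ldots,t_d\mathrm{I}_{p_d}).
\end{equation}
\end{definition}

The two determinants agree because $|\mathrm{I}_p+UV|=|\mathrm{I}_p+VU|$ for all $p\times p$ matrices $U,V$. The traces of the diagonal blocks, of orders $p_1,\ldots,p_d$, of a $\mathrm{Wishart}_p(2\alpha,\Sigma/2)$ matrix have this joint law. No property of it other than~\eqref{eq:3} will be needed.

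\section{Proof of a result of Genest and Ouimet concerning inequality~(2)}\label{sec:3}

A smooth function $\phi$ on $(0,\infty)$ is completely monotone when $(-1)^r\phi^{(r)}\ge0$ for all integers $r\ge0$. To cover degenerate cases, such as a vanishing diagonal block of $\Sigma$, set $\phi(0)=\phi(0+)\in[0,\infty]$ and $0\cdot\infty=0$.

\begin{theorem}[Genest and Ouimet]\label{thm:1}
Let $d\ge2$ and $\bb{X}\sim\mathrm{TW}_{p_1,\ldots,p_d}(\alpha,\Sigma)$, where $2\alpha\in\N\cup(p-1,\infty)$ and $\Sigma$ is symmetric positive semidefinite. Then inequality~\eqref{eq:2} holds, with expectations in $[0,\infty]$, for all completely monotone functions $\phi_1,\ldots,\phi_d$ on $(0,\infty)$ and every $d_1\in\{1,\ldots,d-1\}$.
\end{theorem}

Complete monotonicity enters the proof through the following lemma.

\begin{lemma}\label{lem:1}
Let $\phi$ be completely monotone and let $\varepsilon>0$. Then $x\mapsto\phi(\varepsilon+x)$ is the pointwise limit on $[0,\infty)$ of a uniformly bounded sequence of finite sums $\sum_k c_ke^{-t_kx}$ with $c_k,t_k\ge0$.
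\end{lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:1}]
Given $n\in\N$ and $x\ge0$, put $m=n^2$, $u=e^{-x/n}$, and $(S\psi)(y)=\psi(y+1/n)$. Expand both sides of $\{S+u(\Id-S)\}^m=\{(1-u)S+u\,\Id\}^m$ by the binomial theorem, apply them to $\phi$, and evaluate at $\varepsilon$. This gives
\begin{equation}\label{eq:4}
\sum_{k=0}^m\binom{m}{k}\big\{S^{m-k}(\Id-S)^k\phi\big\}(\varepsilon)\,e^{-kx/n}
=\EE\{\phi(\varepsilon+N/n)\},
\qquad N\sim\mathrm{Binomial}(m,1-u).
\end{equation}
If $\psi$ is completely monotone, then so are $S\psi$ and $\psi-S\psi$, because each $(-1)^r\psi^{(r)}$ is nonnegative and nonincreasing. The coefficients on the left are therefore nonnegative. The right-hand side lies in $[0,\phi(\varepsilon)]$. It tends to $\phi(\varepsilon+x)$ as $n\to\infty$, since $\phi$ is bounded and continuous on $[\varepsilon,\infty)$, while $N/n$ has mean $n(1-e^{-x/n})\to x$ and variance $u(1-u)\to0$.
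\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:1}]
Suppose first that $\phi_i(x)=e^{-t_ix}$ with $t_i\ge0$ for every $i$. Let $A$ and $B$ be the two diagonal blocks of the positive definite matrix $M=\mathrm{I}_p+T^{1/2}\Sigma T^{1/2}$, with $A$ of order $p_1+\cdots+p_{d_1}$. Use~\eqref{eq:3} as it stands, and then with either group of the $t_i$ set to zero. The three expectations in~\eqref{eq:2} are found to be $|M|^{-\alpha}$, $|A|^{-\alpha}$ and $|B|^{-\alpha}$. If $D=\mathrm{diag}(A,B)$, the positive definite matrix $D^{-1/2}MD^{-1/2}$ has ones on its diagonal, so its eigenvalues have average~$1$. Their product $|M|/(|A|\,|B|)$ is thus at most~$1$ by the arithmetic--geometric mean inequality, which proves~\eqref{eq:2} in this case.

Both sides of~\eqref{eq:2} are linear in each $\phi_i$ separately, so the inequality extends to finite sums of such exponentials with nonnegative coefficients. For arbitrary completely monotone $\phi_i$, Lemma~\ref{lem:1} and bounded convergence then give~\eqref{eq:2} for the functions $\phi_i(\varepsilon+\cdot)$. These increase to $\phi_i$ as $\varepsilon\downarrow0$, and monotone convergence completes the proof.
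\end{proof}

The three applications in Corollary~1 of~\cite{GO} concern negative powers, the maps $x\mapsto\exp(-x^r)$ with $r\in[0,1]$, and the maps $x\mapsto\mathrm{tr}\{\exp(-xC)\}$ with $C$ symmetric positive semidefinite. The last of these equals $\sum_je^{-\lambda_jx}$, where the $\lambda_j\ge0$ are the eigenvalues of $C$. It is thus covered before any limit is taken, and the appeal made in~\cite{GO} to the solution of the BMV conjecture can be dropped.

\section{Proof of a result of Genest and Ouimet concerning Bernstein functions}\label{sec:4}

A continuous map $f:[0,\infty)\to[0,\infty)$ is a Bernstein function when it has a completely monotone derivative on $(0,\infty)$. The next result is Theorem~2 of~\cite{GO}, where it is deduced from the integral representation of Bernstein functions under the assumption that their linear terms vanish. With identity~\eqref{eq:4}, neither the representation nor this assumption is required.

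\begin{theorem}\label{thm:2}
Let $X_1$ and $X_2$ be nonnegative random variables such that $\Cov(e^{-sX_1},e^{-tX_2})\ge0$ for all $s,t>0$. Then, for all Bernstein functions $f$ and $g$, with expectations in $[0,\infty]$,
\begin{equation}\label{eq:5}
\EE\{f(X_1)g(X_2)\}\ge\EE\{f(X_1)\}\,\EE\{g(X_2)\}.
\end{equation}
\end{theorem}

\begin{proof}[\bf Proof of Theorem~\ref{thm:2}]
Identity~\eqref{eq:4} is algebraic, so it applies to $\phi=f$ and $\varepsilon=0$. Denote its two sides by
\[
f_n(x)=\sum_{k=0}^ma_ke^{-kx/n}=\EE\{f(N/n)\}.
\]
The function $Sf-f=\int_0^{1/n}f'(\cdot+s)\,\mathrm{d}s$ is completely monotone and continuous at $0$, whence $a_k\le0$ for $k\ge1$. As $f$ is concave and nondecreasing and $\EE(N/n)\le x$, Jensen's inequality gives $0\le f_n\le f$. Moreover, $f_n(x)\ge\EE[\min\{f(N/n),f(x)\}]\to f(x)$, so $f_n\to f$ pointwise.

Define $g_n$ in the same way, with coefficients $b_\ell$. Constants do not affect covariances, and so
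\[
\Cov\{f_n(X_1),g_n(X_2)\}=\sum_{k,\ell=1}^ma_kb_\ell\,\Cov\big(e^{-kX_1/n},e^{-\ell X_2/n}\big)\ge0.
\]
Hence $\EE\{f(X_1)g(X_2)\}\ge\EE\{f_n(X_1)g_n(X_2)\}\ge\EE\{f_n(X_1)\}\,\EE\{g_n(X_2)\}$. Fatou's lemma, applied to each of the last two factors, yields~\eqref{eq:5}.
\end{proof}

\begin{corollary}\label{cor:1}
If $(X_1,X_2)\sim\mathrm{TW}_{p_1,p_2}(\alpha,\Sigma)$, then~\eqref{eq:5} holds for all Bernstein functions $f$ and $g$, and in particular for powers with exponents in $[0,1]$.
\end{corollary}

\begin{proof}[\bf Proof of Corollary~\ref{cor:1}]
The exponential case of Theorem~\ref{thm:1} is the hypothesis of Theorem~\ref{thm:2}.
\end{proof}

\section{Closing comments}\label{sec:5}

The tools used above are classical. The reduction of~\eqref{eq:2} to the bound $|M|\le|A|\,|B|$ is that of~\cite{GO}. This bound is Fischer's inequality \cite[Theorem~7.8.5]{HJ}, and its derivation from the arithmetic--geometric mean inequality is a textbook argument. The two sides of~\eqref{eq:4} are the finite-difference and probabilistic forms of a Bernstein polynomial in $u$, and the convergence proof is that of Bernstein~\cite{Bernstein}. Feller~\cite[Section~VII.2]{Feller} uses these two forms to expand absolutely monotone functions in power series, and he makes the substitution $u=e^{-x/n}$ in his proof of the representation theorem \cite[Section~XIII.4]{Feller}. Lemma~\ref{lem:1} merges these devices into one finite identity. The contribution of this note is the observation that this identity suffices for both theorems of~\cite{GO}.

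The simplification concerns the complete argument, including the results it quotes. A reader who grants the theorems of Bernstein and Fischer can already obtain~\eqref{eq:2} in a few lines by Tonelli's theorem. The usual proofs of Bernstein's theorem, however, have two stages: an approximation by means of Taylor's formula, and the construction of a limiting measure through Helly's selection theorem or the continuity theorem for Laplace transforms; see \cite{Dubuc,Feller}. Here the binomial theorem does the work of the first stage, with no remainder to estimate. The second stage disappears, because inequality~\eqref{eq:2} passes to the limit whether or not any measures converge. The auxiliary Wishart vector, the identification of its margins, and the stochastic order are not needed either.

Several related inequalities are now known through more elaborate methods. Zhao~\cite{Zhao} established a two-group comparison for joint lower tails of determinants of shifted Wishart blocks. His proof also uses Bernstein polynomials in exponential coordinates, in combination with Royen's covariance interpolation and the construction of a residual law with one fewer degree of freedom. The GPI with positive exponents and a fully factorized right-hand side was proved by Ouimet and Greaves~\cite{OG}. It was extended by Mart\'inez and Ortega-Moreno~\cite{MO} to completely monotone functions of the reciprocals $1/Z_i^2$, a setting distinct from that of Theorem~\ref{thm:1}. None of these results is used or reproved here.

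\begin{thebibliography}{99}

\bibitem{Bernstein}
Bernstein, S. N. 1912. D\'emonstration du th\'eor\`eme de Weierstrass fond\'ee sur le calcul des probabilit\'es. \emph{Comm. Soc. Math. Kharkov (2)}, \textbf{13}, 1--2.

\bibitem{Dubuc}
Dubuc, S. 1969. Le th\'eor\`eme de Bernstein sur les fonctions compl\`etement monotones. \emph{Canad. Math. Bull.}, \textbf{12}.

\bibitem{ERR}
Edelmann, D., Richards, D., \& Royen, T. 2022. Product inequalities for multivariate Gaussian, gamma, and positively upper orthant dependent distributions. arXiv:2204.06220.

\bibitem{Feller}
Feller, W. 1971. \emph{An Introduction to Probability Theory and Its Applications, Vol.~II}. Second edn. Wiley, New York.

\bibitem{GO}
Genest, C., \& Ouimet, F. 2023. Miscellaneous results related to the Gaussian product inequality conjecture for the joint distribution of traces of Wishart matrices. \emph{J. Math. Anal. Appl.}, \textbf{523}, 126951. arXiv:2206.01976.

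\bibitem{GOR}
Genest, C., Ouimet, F., \& Richards, D. 2024. On the Gaussian product inequality conjecture for disjoint principal minors of Wishart random matrices. \emph{Electron. J. Probab.}, \textbf{29}, no.~166. arXiv:2311.00202.

\bibitem{HJ}
Horn, R. A., \& Johnson, C. R. 2013. \emph{Matrix Analysis}. Second edn. Cambridge University Press, Cambridge.

\bibitem{Jensen}
Jensen, D. R. 1970. The joint distribution of traces of Wishart matrices and some applications. \emph{Ann. Math. Statist.}, \textbf{41}, 133--145.

\bibitem{MO}
Mart\'inez, \'A. D., \& Ortega-Moreno, O. 2026. Aomoto interpolation and Coxeter systems. arXiv:2607.24566.

\bibitem{OG}
Ouimet, F., \& Greaves, D. 2026. A proof of the strong Gaussian product inequality conjecture. arXiv:2609.20234.

\bibitem{Royen}
Royen, T. 2014. A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. \emph{Far East J. Theor. Stat.}, \textbf{48}, 139--145.

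\bibitem{SSV}
Schilling, R. L., Song, R., \& Vondra\v{c}ek, Z. 2012. \emph{Bernstein Functions}. Second edn. De Gruyter, Berlin.

\bibitem{SS}
Shaked, M., \& Shanthikumar, J. G. 2007. \emph{Stochastic Orders}. Springer, New York.

\bibitem{Wei}
Wei, A. 2014. Representations of the absolute value function and applications in Gaussian estimates. \emph{J. Theoret. Probab.}, \textbf{27}, 1059--1070.

\bibitem{Zhao}
Zhao, G. 2026. Joint responses and induced Wishart orders. arXiv:2612.13579.

\end{thebibliography}

\end{document}
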